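# Zero-Entropy ρ′-Mixing Random Fields in Dimension Three and Higher, and the Limits of Testing for General Change-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bucchia and Wendler proved a functional central limit theorem (FCLT) and the validity of a dependent wild bootstrap for $\rho'$-mixing random fields, and used them to test for a change on a rectangle. We show how far this can be extended to other classes of change-sets. From the minors of a random matrix over a finite field we construct a strictly stationary binary field on $\mathbb Z^d$ which is $\rho'$-mixing at an exponential rate, but has only $e^{O(m^2)}$ configurations on a cube of side $m$. For $d\ge3$ its entropy is zero. For these $d$, the set-indexed FCLT fails on a class with regular boundaries and bracketing entropy $O(\varepsilon^{-2/d}\log(1/\varepsilon))$, and the size of the bootstrap test tends to one along a subsequence. Conversely, for bounded stationary $\rho'$-mixing fields and regular boundaries, the FCLT holds for all entropy exponents below $1/d$. In this setting the critical exponent therefore lies between $1/d$ and $2/d$, whereas all exponents below $1$ are admissible under $\rho^*$-mixing.

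*Keywords:* change-point detection, dependent wild bootstrap, set-indexed FCLT, interlaced mixing, random fields

## 1. Introduction

### 1.1. Change-point tests for general change-sets

This paper concerns tests for a change in the mean of a random field on an unknown set. Bucchia and Wendler [8] treat rectangular change-sets for Hilbert space valued observations. They measure dependence by the maximal correlation between two possibly interlaced families of parallel hyperplanes, which is the condition known as $\rho'$-mixing. They remark that their procedure could in principle be carried over to other classes of sets. We ask how large such a class may be.

The usual measure of size is the exponent $\gamma$ in a bound $O(\varepsilon^{-\gamma})$ on the bracketing entropy of the class. For i.i.d. real observations with finite variance, the set-indexed FCLT holds whenever $\gamma<1$ (Bass [2], Alexander and Pyke [1]). Versions for dependent fields are known under mixing rates [9, 16], under a projective criterion [10] and under physical dependence conditions [13]. For bounded fields, the last two cover the whole range $\gamma<1$ in every dimension. El Machkouri and Volný [12] gave a counterexample with unbounded martingale differences.

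We show that under the assumptions of [8] the admissible range shrinks with the dimension. For $d\ge 3$ it cannot extend beyond $2/d$, even for binary observations, exponential mixing rates and sets with regular boundaries. For bounded fields and regular boundaries, this bound is optimal up to a factor of two.

### 1.2. Mixing and the number of configurations

The obstruction is a mixing field with very few configurations. A class of moderate entropy can list all of them, and one of its sets then matches the data exactly.

Zero-entropy fields which are mixing in the sense of ergodic theory go back to Ledrappier [17] and Mozes [18]. The condition of [8] is much stronger, since it is uniform over all functions of two infinite interlaced sets. The closest earlier examples are due to Bradley. In [3] he constructed a field which is determined by its tail, although half-spaces at distance two are independent. In [5, 6] he separated $\rho'$-mixing from $\rho^*$-mixing, in which arbitrary index sets are compared. For instance, the fields of [6, Theorem 1.5] have $\rho'(1)=1$ and are assembled from independent local pieces. We know of no earlier non-constant $\rho'$-mixing field of zero entropy.

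Our field records which matrices in a nested $d$-parameter family of random matrices are singular. Gaussian elimination shows that a cube of side $m$ depends on only $O(m^2)$ matrix entries. On the other hand, the hyperplanes in any one direction can be represented as functions of the members of a random flag of subspaces, and this yields the mixing property. The construction was suggested by Neretin's invariant measure on a semi-infinite Grassmannian [20], but uses none of that theory.

Section 1.3 fixes the notation, Section 2 states the results, and Section 3 contains the proofs.

### 1.3. Notations

Let $H$ be a separable real Hilbert space, $\lambda$ Lebesgue measure and $[n]=\{1,\dots,n\}$. Distances in $\mathbb R^d$ refer to the supremum norm. Constants $C,c>0$ may change from line to line.

Write $\rho(\cdot,\cdot)$ for the maximal correlation and $\alpha(\cdot,\cdot)$ for the strong mixing coefficient. For a field $X=(X_j)_{j\in\mathbb Z^d}$ let $X_M=(X_j)_{j\in M}$ and
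$$\rho'(r)=\sup\rho\big((X_j)_{j_\ell\in I},(X_j)_{j_\ell\in J}\big),\qquad \rho^*(r)=\sup\rho(X_M,X_N).$$
The first supremum is over $\ell\in[d]$ and $I,J\subset\mathbb Z$ with $\operatorname{dist}(I,J)\ge r$. The second is over $M,N\subset\mathbb Z^d$ with $\operatorname{dist}(M,N)\ge r$. The coefficient $\rho'$ is called $\rho_{\mathbb R}$ in [8]. Let $\alpha_{2,2}(r)$ be the supremum of $\alpha(X_M,X_N)$ over sets at distance at least $r$ with at most two points each.

Let $X$ be strictly stationary with mean $\mu$. Put $R_j=\prod_\ell(j_\ell-1,j_\ell]$. For Borel sets $A\subset(0,1]^d$ define
$$S_n(A)=n^{-d/2}\sum_{j\in[n]^d}\lambda(nA\cap R_j)(X_j-\mu),$$
$$S_n^\star(A)=n^{-d/2}\sum_{j\in[n]^d}\lambda(nA\cap R_j)V_n(j)\big(X_j-\hat\mu(j)\big).$$
The ingredients of the bootstrap are those of [8]:

- $V_n$ is a centered Gaussian field, independent of $X$, with covariances $\omega((i-j)/q_n)$. The function $\omega$ is symmetric, bounded and continuous at $0$, with $\omega(0)=1$ and $\sum_{\|j\|\le n}|\omega(j/q_n)|=O(q_n^d)$.
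- The bandwidth satisfies $q_n\to\infty$ and $q_n=o(\sqrt n)$.
- $\hat\mu$ is either the sample mean, or consists of the two sample means on a data-dependent block and on its complement, each containing at least $cn^d$ points.

For a class $\mathcal A$ of Borel sets, the test statistic is
$$T_n=\sup_{A\in\mathcal A}\big\|S_n(A)-\lambda(A)S_n((0,1]^d)\big\|,$$
and $T_n^\star$ is defined in the same way from $S_n^\star$. The bootstrap test rejects if $T_n$ is at least the empirical $(1-\alpha)$-quantile of $K$ conditionally independent copies of $T_n^\star$.

The bracketing entropy $\mathcal E(\varepsilon)$ is the logarithm of the smallest number of pairs $A^-\subset A^+$ with $\lambda(A^+\setminus A^-)\le\varepsilon$ such that each $A\in\mathcal A$ lies between the members of some pair. We call $\mathcal A$ *regular* if the $\delta$-neighborhood of $\partial A$ has measure at most $C\delta$ for all $A\in\mathcal A$ and $0<\delta\le1$.

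We use three published results on $\rho'$-mixing $H$-valued fields.

**(R1)** [8, Lemma 1]. If the field is centered, not necessarily stationary, and $t\ge2$, then for finite $M$
$$\mathrm E\Big\|\sum_{j\in M}X_j\Big\|^t\le C\Big\{\sum_{j\in M}\mathrm E\|X_j\|^t+\Big(\sum_{j\in M}\mathrm E\|X_j\|^2\Big)^{t/2}\Big\},$$
where $C$ depends only on $t$, $d$ and $\rho'(\cdot)$.

**(R2)** [8, Theorems 1 and 2]. Let $X$ be strictly stationary, with $\mathrm E\|X_0\|^{4+2\delta}<\infty$ and $\sum_r r^{d-1}\alpha_{2,2}(r)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$. Then the process of normalized partial sums over the blocks $(0,\lfloor nt\rfloor]$ and its bootstrap copies converge jointly to independent copies of a Brownian sheet. We refer to these hypotheses as *the assumptions of* [8].

**(R3)** [22, Theorem 3.3]. If $X$ is strictly stationary and $\mathrm E\|X_0\|^2<\infty$, then the centered sum over a rectangle, divided by the square root of its cardinality, converges in law to some $N(0,\Sigma)$ as the shortest side tends to infinity.

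## 2. Main results

### 2.1. A ρ′-mixing field of zero entropy

Fix a prime $p$. Let $M_1,\dots,M_d$ be $\mathbb N\times\mathbb N$ matrices whose entries are independent and uniform on $\mathbb F_p$. For $i\in\mathbb N_0^d$ put $|i|=i_1+\dots+i_d$. Place the first $i_\ell$ columns of $M_\ell$, $\ell\in[d]$, side by side and keep the first $|i|$ rows. Call the resulting square matrix $M[i]$, and let
$$Y_i=\mathbf 1\{\det M[i]=0\}.$$

**Theorem 1.** *For every $d\ge1$, the finite-dimensional distributions of $(Y_{a+j})_j$ converge, as $\min_\ell a_\ell\to\infty$, to those of a strictly stationary $\{0,1\}$-valued field $X$ on $\mathbb Z^d$. Its mean is $\mu=1-\prod_{k\ge1}(1-p^{-k})\in(0,1)$, and it has the following properties.*

*(a) For all $r\ge1$, $\ \rho'(r)\le8p^{-r/2}$ and $\alpha_{2,2}(r)\le Cp^{-r/6}$. In particular, the assumptions of [8] hold.*

*(b) If $p>64$, then $\sum_j\operatorname{cov}(X_0,X_j)>0$.*

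*(c) The random set $\{j\in[m]^d:X_j=1\}$ lies almost surely in a deterministic family $\mathcal G_m$ with $\#\mathcal G_m\le p^{6d^2m^2}$.*

*(d) If $d\ge3$, then $X$ has zero entropy. For every $r$, the variable $X_0$ is almost surely a function of $(X_j)_{\|j\|>r}$, so that $\rho^*(r)=1$.*

By choosing $p$ large, one makes $\rho'(1)$ as small as desired.

### 2.2. Change-point problem for general change-sets

**Theorem 2.** *Let $d\ge3$, $p>64$, and let $X$ be the field of Theorem 1. There are integers $n_k\to\infty$ and a regular class $\mathcal A$ of finite unions of blocks, containing all blocks, such that*
$$\mathcal E(\varepsilon)\le C\varepsilon^{-2/d}\log(2/\varepsilon),\qquad 0<\varepsilon\le1,$$
*and the following hold.*

*(a) $T_{n_k}\to\infty$ in probability. In particular, the FCLT indexed by $\mathcal A$ fails.*

*(b) $\Pr(T_{n_k}^\star<T_{n_k})\to1$ for every multiplier field, bandwidth and mean estimator as in Section 1.3. Hence, for all fixed $K$ and $\alpha$, the bootstrap test rejects the true hypothesis of stationarity with probability tending to one along $(n_k)$.*

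**Remark 1.** For binary data, the Cramér–von Mises statistic of [8] with weight $w$, maximized over $\mathcal A$, equals $T_n^2\int_0^1w$. The same relation holds for the bootstrap versions. So Theorem 2 also applies to the test for a change in distribution whenever $\int_0^1w>0$.

The example also gives a lower bound which holds for every test. Let $Z_j$ be i.i.d. standard normal variables, independent of $X$, and fix $\Delta\neq0$. Let $\Pr_0$ be the law of $(Z_j+\Delta X_j)_{j\in[n]^d}$. For $\Gamma\subset[n]^d$ let $\Pr_\Gamma$ be the law of $(Z_j+\Delta\mathbf 1_\Gamma(j))_{j\in[n]^d}$, which describes white noise with a change on $\Gamma$.

**Corollary 1.** *Let $d\ge3$. The stationary field $Z+\Delta X$ satisfies the assumptions of [8]. For all large $n$ there is a nonempty family $\mathcal G_n'$ of at most $e^{Cn^2}$ change-sets, each of cardinality $(\mu+O(1/n))n^d$, such that every test $\varphi$ satisfies*
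$$\min_{\Gamma\in\mathcal G_n'}\mathrm E_\Gamma\varphi\le\mathrm E_0\varphi+Cn^{2-d}.$$

Thus no test separates these changes from the null hypothesis of [8], however large $\Delta$ is. Against white noise alone, a union bound shows that they are detected consistently.

The next theorem shows that the exponent $2/d$ has the right order in $d$. It also shows that the loss comes from the use of $\rho'$ in place of $\rho^*$.

**Theorem 3.** *Let $d\ge1$ and let $X$ be a bounded, strictly stationary, $\rho'$-mixing $H$-valued field. Let $\mathcal A$ be regular with $\mathcal E(\varepsilon)\le C\varepsilon^{-\gamma}$, where $0<\gamma<1/d$. Then $S_n\Rightarrow W$ with respect to the supremum norm over $\mathcal A$. Here $W$ is centered Gaussian with*
$$\mathrm E\langle W(A),x\rangle\langle W(B),y\rangle=\lambda(A\cap B)\langle\Sigma x,y\rangle .$$
*If $X$ is $\rho^*$-mixing, it suffices that $\gamma<1$.*

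**Remark 2.** For bounded stationary $\rho'$-mixing fields, regular classes and $d\ge3$, the critical exponent therefore lies in $[1/d,2/d]$. We do not determine its exact value. For $d=2$ our counting bound gives nothing, and we do not know whether a non-constant stationary $\rho'$-mixing field on $\mathbb Z^2$ can have zero entropy. The class in Theorem 2 is tailored to the field. It limits what can be deduced from entropy and boundary conditions, but does not exclude better results for particular geometric classes.

## 3. Proofs

### 3.1. Preliminary results

**Lemma 1.** *Let $m\ge1$, $D=dm$ and $a\in\mathbb N_0^d$. Given that $M[a]$ has corank $k$, the law $\nu_{m,k}$ of $(Y_{a+i})_{i\in\{0,\dots,m\}^d}$ does not depend on $a$. Its support has at most $p^{(k+D)^2}$ points. If $k>D$, it is concentrated on the configuration identically equal to one.*

*Proof.* Order the columns of $M[a+(m,\dots,m)]$ so that $M[a]$ is its upper left corner. The rows and columns of this corner occur in every $M[a+i]$. Invertible operations among them therefore preserve all $Y_{a+i}$. Choose such operations, depending only on $M[a]$, which bring the matrix to the form
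$$\begin{pmatrix}I&0&B_1\\0&0_k&B_2\\C_1&C_2&E\end{pmatrix}.$$
Given $M[a]$, the blocks $B_1,B_2,C_1,C_2,E$ are still independent and uniform. The Schur complement of the identity block is the $(k+D)\times(k+D)$ matrix
$$N=\begin{pmatrix}0_k&B_2\\C_2&E-C_1B_1\end{pmatrix},$$
and its three random blocks are again independent and uniform.

Taking this Schur complement commutes with deleting rows and columns among the last $D$. So $Y_{a+i}$ indicates the singularity of a submatrix of $N$. This submatrix uses the first $k+|i|$ rows, the first $k$ columns, and the first $i_\ell$ columns from the $\ell$-th group of $m$ remaining columns. This proves the first two claims.

If $k>D$, the first $k$ rows of each such submatrix are supported on at most $D$ columns, and hence are linearly dependent. ∎

Next let $0=F_0\subset F_1\subset\dots\subset F_N=\mathbb F_p^N$, with $\dim F_t=t$, be a uniformly distributed complete flag. It is a Markov chain. Given some of its members, the parts between consecutive given members $F_a\subset F_b$ are independent uniform complete flags in the spaces $F_b/F_a$. The following bound is a classical consequence of the spectrum of the Grassmann graph. We include a short proof.

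**Lemma 2.** *For $0<i<j<N$, $\ \rho(F_i,F_j)\le p^{-(j-i)/2}$.*

*Proof.* Maximal correlation is submultiplicative along a Markov chain. It therefore suffices to show $\theta_i:=\rho(F_i,F_{i+1})^2\le1/p$. Put $\theta_0=0$ and $c_k=(p^k-1)/(p-1)$.

Let $G$ be the Markov operator which replaces an $i$-dimensional subspace by a uniformly chosen one meeting it in dimension $i-1$. The walk $T^\uparrow$ which goes up one dimension and back stays in place with probability $1/c_{i+1}$, and otherwise moves according to $G$. The same holds for the walk $T^\downarrow$ which goes down and back, with holding probability $1/c_{N-i+1}$. Since $1-G\ge0$,
$$1-T^\uparrow=(1-c_{i+1}^{-1})(1-G)\ge(1-c_{i+1}^{-1})(1-T^\downarrow).$$
On centered functions, the largest eigenvalues of $T^\uparrow$ and $T^\downarrow$ are $\theta_i$ and $\theta_{i-1}$. Using $1-c_k^{-1}=pc_{k-1}/c_k$, we obtain
$$1-\theta_i\ge\prod_{k=2}^{i+1}\frac{pc_{k-1}}{c_k}=\frac{p^i}{c_{i+1}}\ge1-\frac1p.\qquad∎$$

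We need a bound for interlaced sets which is independent of $N$ and of the number of alternations. General bounds of this type were given by Peyre [21]. We give a direct argument, whose first step is the spectral gap estimate of Fannes, Nachtergaele and Werner [14].

**Lemma 3.** *If $I,J\subset[N-1]$ are nonempty and $\operatorname{dist}(I,J)\ge r\ge1$, then*
$$\rho\big((F_t)_{t\in I},(F_t)_{t\in J}\big)\le8p^{-r/2}.$$

*Proof.* We may assume $\eta:=p^{-r/2}\le1/8$. Split $I\cup J$ into nonempty runs $E_1<\dots<E_L$ which belong alternately to $I$ and $J$. By symmetry, let the odd runs belong to $I$. Put $a_s=\max E_{s-1}$ and $b_s=\min E_{s+1}$, with $a_1=0$ and $b_L=N$. The open interval $(a_s,b_s)$ contains $E_s$ and meets no other run.

Let $Q_s$ be the conditional expectation given all $F_t$ with $t\notin(a_s,b_s)$. For $s<L$ let $\Pi_s$ be the conditional expectation given all $F_t$ with $t\notin(a_s,b_{s+1})$. By conditional independence, $Q_s$ and $Q_{s'}$ commute if $|s-s'|\ge2$.

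Condition on the flag outside $(a_s,b_{s+1})$. Then $Q_s$ projects onto functions of the members with index at least $b_s$, and $Q_{s+1}$ projects onto functions of those with index at most $a_{s+1}$. Since $b_s-a_{s+1}\ge r$, the Markov property and Lemma 2 give
$$\|Q_sQ_{s+1}-\Pi_s\|\le\eta.\tag{1}$$

*Step 1: a spectral gap.* Put $h_s=1-Q_s$ and $\Lambda=\sum_sh_s$. The operators $Q_s-\Pi_s$ and $Q_{s+1}-\Pi_s$ are orthogonal projections whose product has norm at most $\eta$. Their sum therefore has norm at most $1+\eta$, and
$$h_s+h_{s+1}\ge(1-\eta)(1-\Pi_s).\tag{2}$$
The left side vanishes on the range of $\Pi_s$, so its nonzero eigenvalues are at least $1-\eta$. Hence $(h_s+h_{s+1})^2\ge(1-\eta)(h_s+h_{s+1})$, that is,
$$h_sh_{s+1}+h_{s+1}h_s\ge-\eta(h_s+h_{s+1}).$$
Products of commuting projections are nonnegative, so $\Lambda^2\ge(1-2\eta)\Lambda$.

The intervals $(a_s,b_s)$ cover $[N-1]$, and any two complete flags can be joined by changing one subspace at a time. The kernel of $\Lambda$ thus consists of the constants. It follows that $\Lambda\ge1-2\eta$ on centered functions.

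*Step 2: the covariance as a commutator.* Let $\Lambda_o$ and $\Lambda_e$ be the sums of $h_s$ over odd and even $s$. Let $f$ and $g$ be centered functions of $(F_t)_{t\in I}$ and $(F_t)_{t\in J}$, respectively. Then $\Lambda_ef=0$ and $\Lambda_og=0$. With $x=\Lambda^{-1}f$ and $y=\Lambda^{-1}g$,
$$\langle x,[\Lambda_o,\Lambda_e]y\rangle=\langle x,[\Lambda_o,\Lambda]y\rangle=\langle x,\Lambda_og\rangle-\langle\Lambda_of,y\rangle=-\langle\Lambda f,y\rangle=-\langle f,g\rangle.$$
Now $[\Lambda_o,\Lambda_e]=\sum_{s<L}\pm[Q_s,Q_{s+1}]$. By (1), the $s$-th term has norm at most $2\eta$. It is unchanged by multiplication with $1-\Pi_s$ on either side. Moreover, (2) gives
$$\sum_{s<L}\|(1-\Pi_s)x\|_2^2\le\frac{2\langle x,\Lambda x\rangle}{1-\eta}\le\frac{2\|f\|_2^2}{(1-\eta)(1-2\eta)},$$
and likewise for $y$. By the Cauchy–Schwarz inequality,
$$|\langle f,g\rangle|\le\frac{4\eta}{(1-\eta)(1-2\eta)}\|f\|_2\|g\|_2\le8\eta\|f\|_2\|g\|_2.\qquad∎$$

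The last lemma is used only for Theorem 3. Random splitting of the index set goes back, in this context, to Bradley (see [4]) and to Bryc and Smoleński [7]. The transfer of a spectral gap to a general norm, at the cost of a logarithm of the dimension, is in the spirit of Naor [19].

**Lemma 4.** *Let $(U_j)_{j\in[L]^d}$, $L\ge2$, be a centered $H$-valued array with $\rho'(1)\le1/2$ and $\mathrm E\max_j\|U_j\|^2\le b^2$. Let $s\ge2$, and let $\mathcal W$ be a family of at most $e^s$ real arrays with $\sum_jw_j^2\le v$. Then*
$$\mathrm E\max_{w\in\mathcal W}\Big\|\sum_jw_jU_j\Big\|\le C_d\,(\sqrt s\,\log L)^d\,b\sqrt v.$$
*If $\rho^*(1)\le1/2$, the power $d$ may be replaced by $1$.*

*Proof.* Consider the seminorm $\mathcal N(u)=\max_w\|\sum_jw_ju_j\|$. It satisfies $\mathcal N(u)^2\le v\sum_j\|u_j\|^2$.

For $\sigma\in\{-1,1\}^L$ let $\sigma U=(\sigma_{j_1}U_j)_j$, and let $P_\sigma$ be the conditional expectation given the $U_j$ with $\sigma_{j_1}=1$. Let $P$ be the average of $P_\sigma$ over all $\sigma$. On centered square integrable variables, $\|P_\sigma+P_{-\sigma}\|\le3/2$, and so $\|P\|\le3/4$. This extends coordinatewise to Hilbert space valued variables.

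The array $U+\sigma U$ is fixed by $P_\sigma$, so $(1-P_\sigma)U=-(1-P_\sigma)\sigma U$. For independent uniform signs $\sigma$, Jensen's inequality gives
$$\mathrm E\mathcal N((1-P)U)\le2\,\mathrm E\mathcal N(\sigma U).$$
Choose an integer $1\le T\le C_d\log L$ with $(3/4)^TL^{d/2}\le1$. We have $U=\sum_{t=0}^{T-1}P^t(1-P)U+P^TU$, and $P$ does not increase $\mathrm E\mathcal N(\cdot)$. Therefore
$$\mathrm E\mathcal N(U)\le2T\,\mathrm E\mathcal N(\sigma U)+b\sqrt v.$$
For fixed $\sigma$, the array $\sigma U$ satisfies the same assumptions as $U$. Repeating the argument in the other directions with independent signs yields
$$\mathrm E\mathcal N(U)\le(2T)^d\Big\{\mathrm E\max_w\Big\|\sum_j\sigma^{(1)}_{j_1}\cdots\sigma^{(d)}_{j_d}w_jU_j\Big\|+d\,b\sqrt v\Big\}.$$
Given $U$, each sum is a Rademacher chaos of degree $d$. By hypercontractivity [11, Section 3.2], its $L^s$-norm is at most $(s-1)^{d/2}$ times its $L^2$-norm, which is at most $\sqrt v\max_j\|U_j\|$. Taking the maximum over $e^s$ terms costs a factor $e$ in $L^s$. This proves the first claim.

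For the second, list the sites as a sequence of length $L^d$ and apply the case $d=1$. ∎

### 3.2. Proofs of the main results

*Proof of Theorem 1.* **Existence.** The corank of a uniform $n\times n$ matrix over $\mathbb F_p$ converges in law, as $n\to\infty$, to a probability distribution $(\pi_k)_{k\ge0}$ with $\pi_0=\prod_{k\ge1}(1-p^{-k})$; see [15]. By Lemma 1,
$$\operatorname{Law}\big((Y_{a+i})_{i\in\{0,\dots,m\}^d}\big)\longrightarrow\sum_k\pi_k\nu_{m,k}\qquad\text{whenever }a\in\mathbb N_0^d,\ |a|\to\infty.\tag{3}$$
The limits do not depend on how $|a|$ tends to infinity. They are therefore consistent and translation invariant, and they define a strictly stationary field $X$ with mean $1-\pi_0$.

**(c)** By Lemma 1, the support of the limit in (3) has at most $(D+1)p^{4D^2}+1\le p^{6D^2}$ points, where $D=dm$.

**(a)** By symmetry it suffices to treat the first direction. Fix $m$ and use (3) with $a=(n,0,\dots,0)$, $n>D$. Truncate all columns to their first $2n$ entries. Let $u_1,\dots,u_{n+m}$ be the first columns of $M_1$, and put $F_t=\operatorname{span}(u_1,\dots,u_t)$.

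Let $z$ be the list formed by the first $m$ columns of each of $M_2,\dots,M_d$ and by the unit vectors $e_{n+1},\dots,e_{2n}$. For $i\in\{0,\dots,m\}^d$ let $E_i(z)$ be the span of the first $i_\ell$ columns of $M_\ell$, $\ell\ge2$, and of the $e_t$ with $t>n+|i|$. Passing to the quotient by these $e_t$ amounts to keeping the first $n+|i|$ rows. Hence
$$Y_{a+i}=\mathbf 1\{F_{n+i_1}+E_i(z)\ne\mathbb F_p^{2n}\}.\tag{4}$$

Condition on the event that each of the two lists $u$ and $z$ is linearly independent. Its complement has probability at most $2p^{D-n}$. Under this conditioning, $(F_t)_{t\le n+m}$ is the initial part of a uniform complete flag and is independent of $z$.

An invertible linear map, depending only on $z$, takes $z$ to a fixed list $z^0$, and it preserves the law of the flag. We may thus replace $z$ by $z^0$ in (4) without changing the conditional law of the window. After this replacement, the entire slice $i_1=t$ is a deterministic function of the single subspace $F_{n+t}$.

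Let $f$ and $g$ be functions of the slices of the window with $i_1\in I$ and $i_1\in J$, where $\operatorname{dist}(I,J)\ge r$. Lemma 3 shows that, under the conditional law,
$$|\operatorname{cov}(f,g)|\le8p^{-r/2}\sqrt{\operatorname{var}f\,\operatorname{var}g}.$$
The window has finitely many configurations, so this inequality passes to the limit $n\to\infty$ and holds for $X$. Stationarity and $L^2$-approximation by functions of finitely many sites give the bound on $\rho'(r)$.

For $\alpha_{2,2}$, let $M$ and $N$ have at most two points each and distance at least $r$. A subset of $M\cup N$ of diameter at least $r$ can be cut into two parts which are at least $r/3$ apart in one coordinate. After at most three such cuts, all parts have diameter less than $r$, so each lies in $M$ or in $N$. At each cut, replace the joint law of the two parts by the product of their laws. As there are at most $16$ configurations, this changes the law by at most $C\rho'(\lceil r/3\rceil)$ in total variation. Under the final product law, $X_M$ and $X_N$ are independent. Hence $\alpha_{2,2}(r)\le Cp^{-r/6}$.

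**(b)** Here $\rho:=\rho'(1)<1$, and we use Bradley's argument (see [4]). Let $\xi_1,\dots,\xi_n$ be the centered sums over parallel slices of a block. For any signs $\sigma_t$, grouping the terms by sign gives
$$\mathrm E\Big(\sum_t\sigma_t\xi_t\Big)^2\le\frac{1+\rho}{1-\rho}\,\mathrm E\Big(\sum_t\xi_t\Big)^2.$$
The average of the left side over all signs is $\sum_t\mathrm E\xi_t^2$. Applying this in each direction,
$$\operatorname{var}S_n((0,1]^d)\ge\Big(\frac{1-\rho}{1+\rho}\Big)^d\mu(1-\mu).$$
By (a) the covariances are absolutely summable, so the left side converges to their sum.

**(d)** Write $\operatorname{Ent}$ for Shannon entropy. By (c), $\operatorname{Ent}(X_{[m]^d})\le Cm^2=o(m^d)$. Let $B=\{-r,\dots,r\}^d$, and tile a cube of side $k(2r+1)$ by $k^d$ translates of $B$. The chain rule and stationarity give
$$k^d\operatorname{Ent}(X_B\mid X_{\mathbb Z^d\setminus B})\le Ck^2(2r+1)^2.$$
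Letting $k\to\infty$ shows that the conditional entropy is zero. Since $X_0$ is not constant, $\rho^*(r)=1$. ∎

*Proof of Theorem 2.* **The class.** Put $a_k=k!$. Choose integers $L_k$ successively, and define $m_k,n_k$, so that
$$L_k\ge\exp(a_k^4),\qquad m_k=a_k^2L_k,\qquad n_k=a_k^2L_k^2,\qquad L_{k+1}\ge n_k.$$
Since $d\ge3$,
$$m_k/n_k=1/L_k,\qquad m_k^d\,n_k^{-d/2}=a_k^d,\qquad n_k\le L_k^d.\tag{5}$$
Let $\mathcal A_k$ consist of the sets $n_k^{-1}\bigcup_{j\in\Gamma}R_j$ with $\Gamma\in\mathcal G_{m_k}$. These sets lie in $(0,1/L_k]^d$. Let $\mathcal A$ be the union of all $\mathcal A_k$ and of the class of blocks in $(0,1]^d$.

Given $\varepsilon$, let $k$ be the number of indices $l$ with $L_l^{-d}>\varepsilon$. One bracket covers all $\mathcal A_l$ with $l>k$. If $k\ge1$, the classes with $l\le k$ contain at most $k\exp(Cm_k^2)$ sets, and
$$m_k^2=a_k^4L_k^2\le L_k^2\log L_k\le\varepsilon^{-2/d}\log(1/\varepsilon).$$
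The blocks have entropy $O(\log(2/\varepsilon))$. This proves the bound on $\mathcal E$.

For regularity, let $A\in\mathcal A_k$ and use (5). If $\delta\le1/n_k$, summing over the cubes of $A$ bounds the measure of the $\delta$-neighborhood of $\partial A$ by
$$C\delta\,m_k^d\,n_k^{1-d}=C\delta\,n_kL_k^{-d}\le C\delta.$$
If $1/n_k<\delta\le1$, this measure is at most $(1/L_k+2\delta)^d\le C(1/n_k+\delta)\le C\delta$.

**(a)** Write $n=n_k$ and $m=m_k$. Almost surely, $\mathcal A_k$ contains the set $A$ belonging to $\Gamma=\{j\in[m]^d:X_j=1\}$. For this set, $S_n(A)=n^{-d/2}(1-\mu)\#\Gamma$. Summability of the covariances gives $\#\Gamma/m^d\to\mu$ in probability and $S_n((0,1]^d)=O_P(1)$. By (5),
$$T_n\ge\big(\mu(1-\mu)+o_P(1)\big)a_k^d.\tag{6}$$

**(b)** The value of $S_n^\star$ on a block is an alternating sum of $2^d$ multilinear interpolations of lattice partial sums. By (R2), its supremum over all blocks is $O_P(1)$.

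Let $S_n^\circ$ be $S_n^\star$ with $\hat\mu$ replaced by $\mu$. For both estimators, (R2) gives $\max_j|\hat\mu(j)-\mu|=O_P(n^{-d/2})$. Thus
$$\sup_A|S_n^\star(A)-S_n^\circ(A)|\le O_P(1)\,n^{-d}\sum_j|V_n(j)|=O_P(1).$$
It remains to bound $S_n^\circ$ on the classes $\mathcal A_l$.

*The case $l>k$.* All these sets lie in $(0,1/n]^d$, so $|S_n^\circ(A)|\le|V_n(1,\dots,1)|=O_P(1)$.

*The case $l<k$.* Every set in $\mathcal A_l$ is a union of some of $m_l^d$ fixed disjoint cubes $B$ of volume $n_l^{-d}$. The covariances of $X$ are absolutely summable and those of $V_n$ are bounded by one, so $\mathrm ES_n^\circ(B)^2\le C\lambda(B)$. Therefore
$$\sum_{l<k}\mathrm E\sup_{A\in\mathcal A_l}|S_n^\circ(A)|\le C\sum_{l<k}m_l^d\,n_l^{-d/2}=C\sum_{l<k}a_l^d=o(a_k^d).$$

*The case $l=k$.* Put $\xi_j=V_n(j)(X_j-\mu)$. A sum over a subset is largest in absolute value when it collects all terms of one sign. Hence, with sums over $j\in[m]^d$,
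$$\sup_{A\in\mathcal A_k}|S_n^\circ(A)|\le\tfrac12n^{-d/2}\Big(\sum_j|\xi_j|+\Big|\sum_j\xi_j\Big|\Big).$$
The last sum is $O_P(m^{d/2})$, and $\mathrm E|\xi_j|=2\sqrt{2/\pi}\,\mu(1-\mu)$.

The maximal correlation of a Gaussian pair equals the absolute value of its correlation. Also, $|X_j-\mu|=\mu+(1-2\mu)X_j$. It follows that
$$|\operatorname{cov}(|\xi_i|,|\xi_j|)|\le|\omega((i-j)/q_n)|+|\operatorname{cov}(X_i,X_j)|.$$
So $\operatorname{var}\sum_j|\xi_j|\le Cm^dq_n^d=o(m^{2d})$, because $q_n=o(\sqrt n)$ and $m\ge\sqrt n$.

Collecting the three cases, we obtain
$$T_n^\star\le\big(\sqrt{2/\pi}\,\mu(1-\mu)+o_P(1)\big)a_k^d.$$
Since $\sqrt{2/\pi}<1$, comparison with (6) gives $\Pr(T_n^\star<T_n)\to1$. A union bound over the $K$ bootstrap copies completes the proof. ∎

*Proof of Corollary 1.* Given $X$, the variables $Z_j+\Delta X_j$ are independent. The covariance of functions of two disjoint sets of sites therefore equals the covariance of their conditional expectations, which are functions of $X$ on the same sets. So the bounds of Theorem 1(a) carry over to $Z+\Delta X$. All moments of this field are finite.

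Let $\mathcal G_n'$ consist of the $\Gamma\in\mathcal G_n$ with $|n^{-d}\#\Gamma-\mu|\le1/n$. The law $\Pr_0$ is the mixture of the $\Pr_\Gamma$ with respect to the law of $\{j\in[n]^d:X_j=1\}$. By Chebyshev's inequality, this law gives mass at least $1-Cn^{2-d}$ to $\mathcal G_n'$. Integrating $\mathrm E_\Gamma\varphi\in[0,1]$ proves the claim. ∎

*Proof of Theorem 3.* **Finite-dimensional distributions.** By (R1), for all Borel sets $A,B$ and all $n$,
$$\mathrm E\|S_n(A)-S_n(B)\|^2\le C\lambda(A\triangle B).\tag{7}$$
Take a fixed cubic grid in $(0,1]^d$ and shrink each cube slightly about its center. By (R3) and (7), $S_n(B)\Rightarrow N(0,\lambda(B)\Sigma)$ for each of these cubes $B$. The family of cubes can be separated by successive cuts along coordinate hyperplanes, each leaving a gap of order $n$ in the lattice. Since $\rho'(r)\to0$, the corresponding sums are asymptotically independent.

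Any finitely many Borel sets can be approximated in measure by unions of cubes from one such family. By (7), the finite-dimensional distributions of $S_n$ converge to those of $W$.

**Tightness.** For each $k\ge0$ choose a subfamily of $\mathcal A$ with at most $\exp(C2^{k\gamma})$ members, together with a map $A\mapsto A_k$ onto it. We require that this map fixes the members of the subfamily and that $\lambda(A\triangle A_k)\le2^{-k}$.

Let $\kappa=\lceil\log_2n\rceil$. At level $k$, partition $[2^\kappa]^d$ into dyadic lattice cubes of side $2^{\max(\kappa-k,0)}$. Their images under $B\mapsto n^{-1}\bigcup_{j\in B}R_j$ are called cells, and $\tau_k$ denotes the volume of a cell. For $k\le\kappa$ let $D_k(A)$ be the union of the cells of level $k$ contained in $A_k$. For $k>\kappa$ put $D_k(A)=A_k$. By regularity, $\lambda(A\triangle D_k(A))\le C2^{-k}$.

Let $U_i$ be $n^{-d/2}$ times the centered sum over the $i$-th lattice cube of level $k\ge1$. Then
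$$S_n(D_k(A))-S_n(D_{k-1}(A))=\sum_iw_iU_i,\qquad\sum_iw_i^2\le\sum_i|w_i|\le C2^{-k}/\tau_k.$$
As $A$ varies, at most $\exp(C2^{k\gamma})$ arrays $w$ occur. There are at most $2^{kd}$ cubes, so (R1) gives, for every $t\ge2$,
$$\big(\mathrm E\max_i\|U_i\|^2\big)^{1/2}\le C_t\,2^{kd/t}\sqrt{\tau_k}.$$

Fix $r$ with $\rho'(r)\le1/2$ and split the indices $i$ into their $r^d$ residue classes modulo $r$. Each class, reindexed and padded with zeros, satisfies the assumptions of Lemma 4 with $L=2^k$. Hence, uniformly in $n$,
$$\mathrm E\sup_A\|S_n(D_k(A))-S_n(D_{k-1}(A))\|\le C_t\,k^d\,2^{k(\gamma d-1)/2+kd/t}.\tag{8}$$
If $\gamma<1/d$ and $t$ is large, the right side is $O(2^{-ck})$. Under $\rho^*$-mixing, choose $r$ with $\rho^*(r)\le1/2$. The second part of Lemma 4 then replaces $\gamma d$ by $\gamma$ in (8), so $\gamma<1$ suffices.

For fixed $n$ we have $S_n(D_k(A))\to S_n(A)$ as $k\to\infty$. Summing (8) and using $D_k(A_k)=D_k(A)$ gives
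$$\sup_n\mathrm E\sup_A\|S_n(A)-S_n(A_k)\|\le C2^{-ck}.$$
For fixed $k$, the processes $A\mapsto S_n(A_k)$ involve only finitely many sets, so they are tight by the first part of the proof. Thus, for every $\eta>0$, all $S_n$ lie with probability at least $1-\eta$ within distance $\eta$ of one compact set. This implies tightness, and the finite-dimensional distributions identify the limit as $W$. ∎

## References

[1] K. S. Alexander, R. Pyke, A uniform central limit theorem for set-indexed partial-sum processes with finite variance, *Ann. Probab.* 14 (1986).

[2] R. F. Bass, Law of the iterated logarithm for set-indexed partial sum processes with finite variance, *Z. Wahrsch. Verw. Gebiete* 70 (1985).

[3] R. C. Bradley, A caution on mixing conditions for random fields, *Statist. Probab. Lett.* 8 (1989).

[4] R. C. Bradley, *Introduction to Strong Mixing Conditions*, Vols. 1–3, Kendrick Press, 2007.

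[5] R. C. Bradley, On the dependence coefficients associated with three mixing conditions for random fields, in: *Dependence in Probability, Analysis and Number Theory*, Kendrick Press, 2010.

[6] R. C. Bradley, On possible mixing rates for some strong mixing conditions for N-tuplewise independent random fields, arXiv:1107.3854.

[7] W. Bryc, W. Smoleński, Moment conditions for almost sure convergence of weakly correlated random variables, *Proc. Amer. Math. Soc.* 119 (1993).

[8] B. Bucchia, M. Wendler, Change-point detection and bootstrap for Hilbert space valued random fields, *J. Multivariate Anal.* 155 (2017).

[9] D. Chen, A uniform central limit theorem for nonuniform φ-mixing random fields, *Ann. Probab.* 19 (1991).

[10] J. Dedecker, Exponential inequalities and functional central limit theorems for random fields, *ESAIM Probab. Stat.* 5 (2001).

[11] V. H. de la Peña, E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.

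[12] M. El Machkouri, D. Volný, Contre-exemple dans le théorème central limite fonctionnel pour les champs aléatoires réels, *Ann. Inst. H. Poincaré Probab. Statist.* 39 (2003).

[13] M. El Machkouri, D. Volný, W. B. Wu, A central limit theorem for stationary random fields, *Stochastic Process. Appl.* 123 (2013).

[14] M. Fannes, B. Nachtergaele, R. F. Werner, Finitely correlated states on quantum spin chains, *Comm. Math. Phys.* 144 (1992).

[15] J. Fulman, L. Goldstein, Stein's method and the rank distribution of random matrices over finite fields, *Ann. Probab.* 43 (2015).

[16] C. M. Goldie, P. E. Greenwood, Variance of set-indexed sums of mixing random variables and weak convergence of set-indexed processes, *Ann. Probab.* 14 (1986).

[17] F. Ledrappier, Un champ markovien peut être d'entropie nulle et mélangeant, *C. R. Acad. Sci. Paris* 287 (1978).

[18] S. Mozes, A zero entropy, mixing of all orders tiling system, *Contemp. Math.* 135 (1992).

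[19] A. Naor, A spectral gap precludes low-dimensional embeddings, *Proc. 33rd Symposium on Computational Geometry* (2017).

[20] Yu. A. Neretin, The space $L^2$ on semi-infinite Grassmannian over finite field, *Adv. Math.* 250 (2014).

[21] R. Peyre, Tensorizing maximal correlations, arXiv:1004.1602.

[22] C. Tone, Central limit theorems for Hilbert-space valued random fields satisfying a strong mixing condition, *ALEA Lat. Am. J. Probab. Math. Stat.* 8 (2011).
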